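# Integrability of semi-convex functions through a midpoint inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the integrability theorem of Ivanov and Zlateva. If $f$ is proper and lower semicontinuous on a Banach space, $g$ is locally Lipschitz and regular, and the Clarke–Rockafellar subdifferential of $f+g$ is $\varphi$-monotone for a continuous modulus $\varphi$, then $f$ is determined up to a constant by its subdifferential. The proof consists of one application of Ekeland's principle and one telescoping sum.

*Mathematics Subject Classification:* Primary 49J52; Secondary 47H04, 47H05.
*Key words:* subdifferential, semi-convex function, integrability.

## 1. Introduction

This note concerns the question of when an inclusion $\partial u\subset\partial f$ between proper lower semicontinuous functions forces $f=u+c$.

For convex functions the answer goes back to Moreau [11] and Rockafellar [13]; see [7], [8] for later proofs. Nonconvex classes were treated by Poliquin [12] and by Thibault and Zagrodny [15]. Ivanov and Zlateva [6, Theorem 5.2] settled the case in which $f+g$ is semi-convex for some locally Lipschitz regular $g$. Their theorem is Theorem 4.2 below.

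The proof in [6] first develops an approximation property of subdifferentials and the structure theory of semi-convex functions. It then reduces the problem to the real line, where the interior and the endpoints of the domain are treated separately. The closest later results are those of Thibault and Zagrodny [16] and Lassonde [9], [10]. They apply to wide classes of functions, which we do not attempt to cover. Their hypotheses concern the continuity and the directional derivatives of $f$ along segments, so for a semi-convex function these properties must be established first.

We need no such information about $f$ or $u$. Suppose for a moment that $\partial f$ is monotone. Minimizing $u(x)+f(y)$ as $x$ and $y$ move towards each other gives
$$u(m)+f(m)\le u(m-h)+f(m+h).$$
Along a uniform partition of $[a,b]$ these inequalities telescope, and lower semicontinuity yields
$$u(b)+f(a)\le u(a)+f(b).$$
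Exchanging $a$ and $b$ finishes the proof, including the equality of the domains. In the general case there are two error terms, whose sums tend to zero.

The technical devices are known. Combining Ekeland's principle with a penalty on the distance to a segment comes from the proofs of Zagrodny's mean value theorem [17], [14]. Doubling the variables is familiar from viscosity solutions [4]. Summation along a partition is classical in the convex case, see for example [8]. The function $g$ is handled through its differentiability almost everywhere on lines, as in [6] and [1]. Our contribution is the midpoint inequality for two functions and its use in place of a comparison of their derivatives.

Section 2 contains the variational argument, and Section 3 the midpoint inequality. In Section 4 we prove the theorem. We also show there that continuity of the modulus $\varphi$, which is used in [6] without being listed among the hypotheses, cannot be dropped.

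**Notations.** Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is proper if $\operatorname{dom}f=\{f<+\infty\}$ is nonempty. For proper lower semicontinuous $f$ and $x\in\operatorname{dom}f$, put
$$f^\circ(x;v)=\lim_{\varepsilon\downarrow0}\ \limsup_{y\to_f x,\ t\downarrow0}\ \inf_{w\in v+\varepsilon B_X}\frac{f(y+tw)-f(y)}{t},$$
where $y\to_f x$ stands for $(y,f(y))\to(x,f(x))$. The Clarke–Rockafellar subdifferential is
$$\partial f(x)=\{p\in X^*:\ \langle p,v\rangle\le f^\circ(x;v)\text{ for all }v\in X\},$$
and $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$. A locally Lipschitz function $g$ is *regular* if its one-sided derivative $g'(x;v)$ exists and equals $g^\circ(x;v)$ for all $x,v$.

We use the following standard facts from [2, Chapter 2], with $f$ as above and $g:X\to\mathbb R$ locally Lipschitz.

**(F1)** The sum rule $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ holds [2, Theorem 2.9.8], and $0\in\partial f(x)$ at a local minimum $x\in\operatorname{dom}f$. If $g$ is convex, then $\partial g$ is the subdifferential of convex analysis.

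**(F2)** The function $g^\circ(x;v)$ is upper semicontinuous in $(x,v)$ and sublinear in $v$. If $g$ is $L$-Lipschitz near $x$, then $|g^\circ(x;v)|\le L\|v\|$. Also $\partial(-g)=-\partial g$. See [2, Propositions 2.1.1 and 2.3.1].

Our main tool is Ekeland's variational principle.

**Theorem 1.1** ([5]). *Let $F$ be proper, lower semicontinuous and bounded below on a complete metric space $(M,\rho)$. If $\varepsilon>0$ and $F(\bar z)\le\inf F+\varepsilon^2$, then there is a point $z$ with $\rho(z,\bar z)\le\varepsilon$ which minimizes $F+\varepsilon\rho(\cdot,z)$.*

## 2. A mean value inequality for two functions

**Lemma 2.1.** *Let $u,f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Let $m,h\in X$, $h\ne0$, and $r\in[0,\infty)$ be such that $u(m-h)$ and $f(m+h)$ are finite and*
$$u(m)+f(m)\ge u(m-h)+f(m+h)+r.\tag{2.1}$$
*Then there are $s\in(0,1]$ and sequences $x_n\to m-sh$, $y_n\to m+sh$, $p_n\in\partial u(x_n)$, $q_n\in\partial f(y_n)$ with*
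$$\liminf_{n\to\infty}\,\langle p_n-q_n,\,y_n-x_n\rangle\ge2sr.$$

*Proof.* Give $X\times X$ the norm $\|x\|+\|y\|$. Let $d$ be the distance to the segment
$$K=\{(m-sh,\,m+sh):0\le s\le1\}.$$
The averaging operator $A(x,y)=\left(\frac{x+y}2,\frac{x+y}2\right)$ has norm one and maps $K$ into $K$. Hence
$$d(Az)\le d(z)\qquad\text{for all }z\in X\times X.\tag{2.2}$$

Put $\lambda=r/(2\|h\|)$ and
$$W(x,y)=u(x)+f(y),\qquad V(x,y)=W(x,y)+\lambda\|y-x\|.$$
By (2.1), $V(m,m)\ge V(m-h,m+h)$. Therefore $V$ attains its finite minimum $\mu$ over $K$ at a point $\bar z=(m-sh,m+sh)$ with $s>0$.

Fix a closed ball $B$ centred at $\bar z$ on which $V$ is bounded below. We claim that $\inf_B(V+nd)\to\mu$. The value at $\bar z$ is $\mu$. Given $\varepsilon>0$, the open set $\{V>\mu-\varepsilon\}$ contains the compact set $K$, hence contains $\{d<\delta\}$ for some $\delta>0$. On the rest of $B$ we have $V+nd\ge\inf_BV+n\delta>\mu$ for large $n$. This proves the claim.

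Theorem 1.1 now gives $\varepsilon_n\to0$ and points $z_n=(x_n,y_n)\to\bar z$ which minimize $W+\psi_n$ over $B$, where
$$\psi_n(z)=\lambda\|y-x\|+nd(z)+\varepsilon_n\|z-z_n\|,\qquad z=(x,y).$$
The function $\psi_n$ is convex and Lipschitz, and $z_n$ is interior to $B$ for large $n$. By (F1) there is $(p_n,q_n)\in\partial W(z_n)$ with $-(p_n,q_n)\in\partial\psi_n(z_n)$. Test this subgradient at $Az_n$. Since $Az_n-z_n=\frac12(y_n-x_n,\,x_n-y_n)$, inequality (2.2) gives
$$\tfrac12\langle p_n-q_n,\,y_n-x_n\rangle\ \ge\ \psi_n(z_n)-\psi_n(Az_n)\ \ge\ (\lambda-\varepsilon_n)\|y_n-x_n\|.$$
The right-hand side tends to $2\lambda s\|h\|=sr$.

It remains to note that $\partial W(x,y)\subset\partial u(x)\times\partial f(y)$. Indeed, $(x',y')\to_W(x,y)$ implies $x'\to_u x$, because both summands are lower semicontinuous. Restricting the infimum in the definition of $W^\circ$ to directions $(w,0)$, we get $W^\circ((x,y);(v,0))\le u^\circ(x;v)$. The second variable is treated in the same way. $\square$

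## 3. Semi-convex functions

From now on $\varphi:X\to\mathbb R$ is an even, convex, continuous function with $\varphi(0)=0$ and with Gâteaux derivative $\varphi'(0)=0$. In particular $\varphi\ge0$, and $\varphi(sh)\le s\varphi(h)$ for $0\le s\le1$.

**Definition 3.1** ([6]). An operator $T:X\to2^{X^*}$ is *$\varphi$-monotone* if
$$\langle p-q,\,x-y\rangle\ge-\varphi(x-y)\qquad\text{whenever }p\in T(x),\ q\in T(y).$$
A proper lower semicontinuous function is *semi-convex*, or of class $\mathcal C_\varphi$, if its Clarke–Rockafellar subdifferential is $\varphi$-monotone.

For a locally Lipschitz function $g:X\to\mathbb R$ set
$$\gamma(m,h)=\sup\{g^\circ(x;-h)+g^\circ(y;h):\ x,y\in[m-h,\,m+h]\}.$$
By (F2) this number is finite, and taking $x=y$ shows that it is nonnegative.

**Proposition 3.2.** *Let $T$ be $\varphi$-monotone, let $g:X\to\mathbb R$ be locally Lipschitz, and let $u,f$ be proper lower semicontinuous functions with*
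$$\partial u(x)\cup\partial f(x)\subset T(x)-\partial g(x)\qquad\text{for all }x\in X.\tag{3.1}$$
*Then for all $m,h\in X$*
$$u(m)+f(m)\le u(m-h)+f(m+h)+\tfrac12\varphi(2h)+\gamma(m,h).\tag{3.2}$$

*Proof.* If (3.2) fails, then $h\neq0$ and Lemma 2.1 applies with some $r>\frac12\varphi(2h)+\gamma(m,h)$. For the resulting sequences, (3.1) and the $\varphi$-monotonicity of $T$ give
$$\langle p_n-q_n,\,y_n-x_n\rangle\le\varphi(y_n-x_n)+g^\circ(x_n;x_n-y_n)+g^\circ(y_n;y_n-x_n).$$
Let $n\to\infty$. By (F2) and the continuity of $\varphi$,
$$2sr\le\varphi(2sh)+2s\,\gamma(m,h)\le s\varphi(2h)+2s\,\gamma(m,h).$$
Since $s>0$, this contradicts the choice of $r$. $\square$

Taking $u=f$, $g=0$ and $\varphi=0$, we see that a proper lower semicontinuous function with monotone subdifferential is midpoint convex, hence convex. This is the theorem of Correa, Jofré and Thibault [3].

## 4. Integrability

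**Definition 4.1.** A proper lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ is *integrable* if every proper lower semicontinuous $u:X\to\mathbb R\cup\{+\infty\}$ with $\partial u\subset\partial f$ satisfies $f=u+c$ on $X$ for some $c\in\mathbb R$.

**Theorem 4.2** ([6, Theorem 5.2]). *Let $X$ be a Banach space, let $\varphi$ be as in Section 3, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. If $f+g\in\mathcal C_\varphi$ for some locally Lipschitz regular function $g:X\to\mathbb R$, then $f$ is integrable.*

The choice $g=0$ covers every semi-convex function, and in particular the Moreau–Rockafellar theorem. The choice $\varphi=0$ covers the difference of a proper lower semicontinuous convex function and a continuous convex function.

*Proof.* Let $u$ be proper and lower semicontinuous with $\partial u\subset\partial f$, and put $T=\partial(f+g)$. The sum rule for $f=(f+g)+(-g)$ gives (3.1), so (3.2) holds. We shall prove that
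$$u(b)+f(a)\le u(a)+f(b)\qquad\text{for all }a,b\in X.\tag{4.1}$$
This suffices. Exchanging $a$ and $b$ turns (4.1) into an equality. Taking $a\in\operatorname{dom}u$ and $b\in\operatorname{dom}f$ shows that $f(a)$ is finite. Keeping this $a$ and letting $b$ vary over $X$, we obtain $f=u+c$ with $c=f(a)-u(a)$.

To prove (4.1) we may assume that $u(a)$ and $f(b)$ are finite. Let $h=b-a$, $N=2^k$, and $x_i=a+ih/N$ for $0\le i\le N$. By (3.2), if $u(x)$ and $f(y)$ are finite, then both functions are finite at $(x+y)/2$. By induction on $k$, both are therefore finite at $x_1,\dots,x_{N-1}$.

Write (3.2) at each of these points with step $h/N$:
$$u(x_i)+f(x_i)\le u(x_{i-1})+f(x_{i+1})+\tfrac12\varphi(2h/N)+\gamma(x_i,h/N).$$
Adding and cancelling, we get
$$u(b-h/N)+f(a+h/N)\le u(a)+f(b)+\frac N2\varphi\Big(\frac{2h}N\Big)+\sum_{i=1}^{N-1}\gamma(x_i,h/N).\tag{4.2}$$
The term containing $\varphi$ tends to zero as $k\to\infty$, because $\varphi'(0)=0$.

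The last sum equals $\int_0^1\sigma_N(t)\,dt$, where $\sigma_N=N\gamma(x_i,h/N)$ on $[\frac{i-1}N,\frac iN)$ for $1\le i<N$, and $\sigma_N=0$ elsewhere. On the $i$-th interval, $\sigma_N(t)$ is the supremum of $g^\circ(x;-h)+g^\circ(y;h)$ over $x,y\in[x_{i-1},x_{i+1}]$. This segment contains $a+th$ and has length $2\|h\|/N$. By (F2) and the compactness of $[a,b]$, the nonnegative functions $\sigma_N$ are uniformly bounded. By (F2) and regularity,
$$\limsup_{k\to\infty}\sigma_N(t)\le g'(a+th;-h)+g'(a+th;h),\qquad 0<t<1.$$
The right-hand side vanishes wherever the Lipschitz function $t\mapsto g(a+th)$ is differentiable, hence almost everywhere. By bounded convergence the sum in (4.2) tends to zero.

Letting $k\to\infty$ in (4.2) and using the lower semicontinuity of $u$ and $f$, we obtain (4.1). $\square$

We close with a comment on the hypotheses, which plays no part in the proof.

**Remark 4.3.** Continuity of $\varphi$ is not listed in [6, Definition 3.1], but it is used throughout that paper, including in the proof of Theorem 5.2. It is automatic in finite dimensions. In general the theorem is false without it.

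On $X=\ell^2$ let
$$u(x)=\tfrac12\sum_k k^2x_k^2,\qquad e=(1/k)_k,\qquad f=\min\{u,\ u(\cdot-e)\}.$$
Put $Px=(k^2x_k)_k$ and $E=\{x\in\ell^2:Px\in\ell^2\}$. Then $\partial u(x)=\{Px\}$ for $x\in E$, and $\partial u(x)=\emptyset$ otherwise.

Since $\operatorname{dom}u$ is a linear subspace not containing $e$, the closed epigraphs of $u$ and $u(\cdot-e)$ are disjoint. The subdifferential at $x$ depends only on the epigraph near $(x,f(x))$, so
$$\partial f(x)=\partial u(x)\cup\partial u(x-e).$$
Thus $\partial u\subset\partial f$, whereas $\operatorname{dom}u\ne\operatorname{dom}f$. Hence $f$ is not integrable.

Now take an algebraic decomposition $X=E\oplus\mathbb Re\oplus Y$ and define
$$\varphi(z+te+w)=\|Pz\|^2+t^2\|e\|^2\qquad(z\in E,\ t\in\mathbb R,\ w\in Y).$$
This nonnegative quadratic form satisfies all the conditions of Section 3 except continuity. The operator $\partial f$ is monotone on each of $E$ and $E+e$. For $x,y\in E$ and $z=x-y$,
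$$\langle Px-Py,\ x-(y+e)\rangle\ge-\|Pz\|\,\|e\|\ge-\varphi(z-e).$$
So $\partial f$ is $\varphi$-monotone.
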